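# Moral Hazard under Persistent Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study moral hazard between risk-neutral parties with proportional variational preferences who observe $N$ independent outputs from one possibly misspecified distribution on a finite set. Every deviation has an *incentive capacity*. If it saves the agent more than this amount, no contract deters it at any $N$. If all deviations save less by a uniform margin and the ambiguity index is strongly convex, hidden action costs exactly nothing at finite $N$: a linear share minus a goodness-of-fit penalty attains the first best. Under multiplier preferences, $O(1+\varepsilon^{-1/2})$ observations suffice at margin $\varepsilon$, whatever the numbers of outputs and actions. This order is optimal when both parties fear misspecification. When only the agent does, three observations suffice, or four with binary output. We also give conditions under which repeated observations undo effort polarization, and find the exact convergence exponent for a risk-averse multiplier agent with limited liability in a pure monitoring problem.

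## 1. Introduction

A supplier chooses a production process, and a buyer inspects several of the units it produces. Both have a model that predicts quality from the process, and both doubt it. If the model is wrong, it is wrong for every unit. How much does it cost the buyer that she cannot see the process?

Mudekereza (2026) studies this question when one output is observed. With an observable action, a linear contract shares exposure to misspecification efficiently. With a hidden action, incentives distort that sharing rule, and intermediate efforts may become impossible to implement. A single observation, however, hides a basic difference between misspecification and risk: model error is common to all observations, and data can reveal it. Indeed, with one observation, a multiplier agent ranks contracts exactly as an agent with constant absolute risk aversion does.

We keep Mudekereza's risk-neutral parties and finite output set, take their ambiguity indices to be continuous, and let the contract use $N$ independent draws from the unknown distribution. The first-best value does not depend on $N$. The incentive problem does, and it obeys an all-or-nothing law (Theorem 1).

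Each deviation has an *incentive capacity*, computed from the ambiguity indices and the agent's concern. A deviation that saves more than its capacity cannot be deterred with any amount of data. If all deviations save less by a uniform margin, the cost of hidden action vanishes as $N$ grows. Under a growth condition satisfied by the usual divergences, it is *exactly zero at finite $N$*. The optimal contract depends on the deviations only through that margin. For the usual divergences and finitely many actions with distinct reference models, any action that can be implemented at all can therefore be implemented at first-best cost (Corollary 1).

The contract subtracts a goodness-of-fit penalty from the linear share. Under efficient sharing, both parties price transfers with the same worst-case model. The penalty has zero expectation under that model, and it is too mild to draw the obedient agent's pessimism elsewhere. It thus costs neither party anything. An agent who deviates fears a different model, under which he expects to be penalized. Such a penalty needs repeated observations because its expectation must be nonlinear in the model.

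Few observations are needed. Under multiplier preferences and margin $\varepsilon$,
$$
N=2+\Big\lceil 2\pi\sqrt{1+1/\varepsilon}\,\Big\rceil
$$
observations suffice for any finite output set, any action set, and any levels of concern (Theorem 2). The order $\varepsilon^{-1/2}$ cannot be improved when both parties are concerned. If the principal trusts the model, any positive margin can be handled with three observations, or four when output is binary. Both numbers are sharp (Theorem 3). These samples are far too small to learn the distribution.

Two extensions follow. In Mudekereza's continuum model, a bound on marginal cost makes intermediate efforts implementable at first-best cost, whatever the curvature of cost (Proposition 1). With risk aversion and limited liability, we derive the corresponding threshold for a pure monitoring problem and bound the exponential rate at which agency costs vanish. The bounds coincide under multiplier preferences (Theorem 4).

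### 1.1 Related work

The one-observation model and its first best are from Mudekereza (2026), who builds on Maccheroni, Marinacci, and Rustichini (2006) and Hansen and Sargent (2001). The sharing rule also appears in Barrieu and El Karoui (2005). Mudekereza's Corollary 6 gives the capacity for two outputs, two actions, and multiplier preferences. We extend that bound to general indices and all sample sizes, and show when it can be approached at no agency cost. For decision-theoretic treatments of ambiguity about repeated experiments, see Epstein and Seo (2010) and Klibanoff, Mukerji, and Seo (2014).

With a trusted model and a risk-averse agent, Mirrlees (1999) approaches the first best through rare, severe punishments. Frick, Iijima, and Ishii (2023) find the exponential rate at which rich data remove agency costs. In Theorems 1–3, the first best is reached rather than approached. Theorem 4 takes the question of Frick, Iijima, and Ishii, and their hypothesis-testing approach, to an agent who distrusts the model.

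Ambiguity is known to relax incentive constraints (Di Tillio, Kos, and Messner, 2017; De Castro and Yannelis, 2018). The closest idea is in Dütting, Feldman, Peretz, and Samuelson (2024). Their principal offers a maxmin agent a set of payment functions, so each deviation can be deterred by a different one. Our principal offers one unambiguous contract, and the different deterrents come from doubts that the agent already has. The extent of those doubts determines the capacity. In Carroll (2015) and Zuo (2026), by comparison, robustness protects a principal who has incomplete knowledge of the technology.

We borrow three statistical ideas. Polynomials are the functionals that admit unbiased estimators (Halmos, 1946). Polynomial approximation yields good estimators of entropy (Jiao, Venkat, Han, and Weissman, 2015; Wu and Yang, 2016). Several samples enlarge what transfers can accomplish (Casalaina-Martin, Frongillo, Morgan, and Waggoner, 2017; Fu, Haghpanah, Hartline, and Kleinberg, 2021). Our approximation problem is one-sided and, for relative entropy, requires accuracy only at the vertices of the simplex. This is why our bound does not depend on dimension.

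— *Outline.* Section 2 presents the model. Section 3 establishes the all-or-nothing law, and Section 4 counts the observations it requires. Section 5 treats polarization and risk aversion, and Section 6 concludes. Proofs are in Appendix A.

## 2. Setup

The output set $\mathcal Y\subset\mathbb R$ is finite, and the action set $\mathcal A$ is arbitrary. Each has at least two elements. The agent chooses one action $a$ at cost $c(a)$ and has outside option $U_0$. Outputs $y_1,\dots,y_N$ are then drawn independently from a *model* $p\in\Delta(\mathcal Y)$. The principal receives their average $\bar y$ and pays according to an unrestricted contract $w:\mathcal Y^N\to\mathbb R$. Write
$$
m(p):=\mathbb E_p[y],\qquad W(p):=\mathbb E_{p^{\otimes N}}[w].
$$
The point mass at $y$ is $\mathbf 1_y$, and $\|\cdot\|$ is the Euclidean norm.

Each action has a continuous, convex ambiguity index $\Gamma^a:\Delta(\mathcal Y)\to[0,\infty)$ with minimum zero. The parties' concerns are $\lambda_A>0$ and $\lambda_P\ge0$, and their payoffs are
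$$
V_A^a(w):=\min_p\Big\{W(p)+\frac{\Gamma^a(p)}{\lambda_A}\Big\}-c(a),\qquad
V_P^a(w):=\min_p\Big\{m(p)-W(p)+\frac{\Gamma^a(p)}{\lambda_P}\Big\}.
$$
For $N=1$, these are the payoffs in Mudekereza (2026). Our leading examples measure distance from a full-support reference model $q^a$:

- *Multiplier preferences:* $\Gamma^a(p)=D_{\rm KL}(p\|q^a)$.
- *$\varrho$-divergences:* $\Gamma^a(p)=\big[1-\sum_yp(y)^{1-\varrho}q^a(y)^\varrho\big]/[\varrho(1-\varrho)]$, with $\varrho\in(0,1)$.
- *The Gini index:* $\Gamma^a(p)=\frac12\sum_y(p(y)-q^a(y))^2/q^a(y)$.

All three are *strongly convex*, meaning that $\Gamma^a(p)-\kappa\|p\|^2$ is convex for some $\kappa>0$.

Fix a desired action $a^*$, and write $\Gamma^*:=\Gamma^{a^*}$ and $\Delta c_a:=c(a^*)-c(a)$. The case $\lambda_P=0$ describes a principal who trusts the model. In that case we assume that $\Gamma^*$ has a unique zero $q^*$ and set $V_P^{a^*}(w):=m(q^*)-W(q^*)$. The principal's value is
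$$
\Lambda_N:=\sup_w V_P^{a^*}(w)\quad\text{subject to}\quad V_A^{a^*}(w)\ge U_0,\quad V_A^{a^*}(w)\ge V_A^a(w)\ \ \forall a\ne a^*.
$$
A contract satisfying these constraints *implements* $a^*$.

## 3. Incentive Capacity

Let $s:=\lambda_P/(\lambda_A+\lambda_P)$ and $\lambda_{AP}:=s\lambda_A$. Fix a minimizer $p^*$ of $\Gamma^*+\lambda_{AP}m$. This is the effective model that the parties share at the first best. Define
$$
B(p):=\Gamma^*(p)-\Gamma^*(p^*)+\lambda_{AP}[m(p)-m(p^*)]\ge0
$$
and the linear contract
$$
w^{FB}:=U_0+c(a^*)-\frac{\Gamma^*(p^*)}{\lambda_A}+s[\bar y-m(p^*)].
$$
Its value $\Lambda^{FB}:=V_P^{a^*}(w^{FB})$ does not depend on $N$. For each action, let
$$
S_a(p):=\Gamma^*(p)-\Gamma^a(p)-\lambda_A\Delta c_a.
$$
Thus, $S_a(p)$ measures how much more plausible the deviation makes model $p$, net of the cost it saves. We describe a contract by its *penalty* $Q:=\lambda_A(W^{FB}-W)$.

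**Lemma 1.** *The penalties available with $N$ observations are the polynomials of degree at most $N$. No contract satisfying participation gives the principal more than $\Lambda^{FB}$. A contract implements $a^*$ and gives her $\Lambda^{FB}$ if and only if*
$$
Q(p^*)=0,\qquad -\frac{\lambda_A}{\lambda_P}B\le Q\le B,\tag{1}
$$
*where the lower bound is omitted if $\lambda_P=0$, and*
$$
\text{for each }a\ne a^*\text{ there is a model }p\text{ with }B(p)-Q(p)\le S_a(p).\tag{2}
$$

We say that such a contract *attains the first best*. Condition (1) describes the penalties that are free. If $p^*$ is interior and $B$ is differentiable there, the only free affine penalty is zero. This explains why incentives distort sharing when $N=1$.

Define the *incentive capacity* against $a$ and the *margin* of $a^*$ by
$$
\overline C_a:=\frac1{\lambda_A}\max_p\big[\Gamma^*(p)-\Gamma^a(p)\big],\qquad
\varepsilon^*:=\lambda_A\inf_{a\ne a^*}\big[\overline C_a-\Delta c_a\big]=\inf_{a\ne a^*}\max_pS_a(p).
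$$

**Theorem 1.**

*(i) If $\varepsilon^*<0$, no contract implements $a^*$ for any $N$.*

*(ii) If $\varepsilon^*>0$, then $\Lambda_N\to\Lambda^{FB}$.*

*(iii) Suppose $\varepsilon^*\ge\varepsilon>0$ and $B(p)\ge\kappa\|p-p^*\|^2$ for some $\kappa>0$ and all $p$. The latter holds whenever $\Gamma^*$ is strongly convex. Then, for all sufficiently large $N$, the first best is attained by*
$$
w=w^{FB}-\frac1{\lambda_A}\big\langle\mathbf 1_{y_1}-p^*,\mathbf 1_{y_2}-p^*\big\rangle\,G(\hat p),\qquad
G(p):=\frac{(B(p)-\varepsilon/2)_+}{\|p-p^*\|^2},\tag{3}
$$
*where $\hat p$ is the empirical distribution of $y_3,\dots,y_N$ and $G(p^*):=0$.*

The inner product in (3) is an unbiased estimate of the squared distance between the true model and $p^*$. The remaining observations set the weight on that estimate. Wages stay bounded as $N$ grows.

Neither the contract nor the required sample size depends on the deviations except through $\varepsilon$. A principal who has a lower bound on the margin need not know what else the agent could do.

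### 3.1 Standard divergences

In our three examples, the capacity has a closed form.

| Index | $\lambda_A\overline C_a$ |
|---|---|
| Multiplier | $\max_y\log\big(q^a(y)/q^*(y)\big)$ |
| $\varrho$-divergence | $\frac1{\varrho(1-\varrho)}\Big[\sum_y\big(q^a(y)^\varrho-q^*(y)^\varrho\big)_+^{1/\varrho}\Big]^\varrho$ |
| Gini | $\frac12\max_y\big[1/q^*(y)-1/q^a(y)\big]$ |

For these indices, we can also settle the boundary case $\varepsilon^*=0$.

**Corollary 1.** *Let $\mathcal A$ be finite, with $q^a\ne q^*$ for all $a\ne a^*$. For each of the three specifications, $a^*$ is implementable for some $N$ if and only if the first best is attained for some $N$. For multiplier preferences and $\varrho$-divergences, this happens exactly when $\varepsilon^*>0$. For the Gini index, it happens exactly when $\varepsilon^*\ge0$, and two observations then suffice.*

When all reference models are distinct, this also solves the choice of action for large $N$. The principal discards the actions that fail the capacity test and ranks the rest by their first-best values.

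### 3.2 Two observations

A second observation is already enough when the agent's concern is small.

**Corollary 2.** *Let $\mathcal A$ be finite, and let $\Gamma^*(p)-\kappa\|p\|^2$ be convex for some $\kappa>0$. Suppose each $\Gamma^a$, $a\ne a^*$, has a zero $q^a$ different from the zero $q^*$ of $\Gamma^*$. For all sufficiently small $\lambda_A$ and every $\lambda_P\ge0$, the penalty $\kappa\|p-p^*\|^2$ attains the first best with $N=2$.*

Two observations can also suffice when concerns are substantial. Take multiplier preferences, $\mathcal Y=\{0,1\}$, and $\lambda_A=\lambda_P=2$. Work succeeds with reference probability $e/(1+e)$. Shirking succeeds with reference probability $1/(1+e)$ and saves $0.3$. Identifying a model with its success probability $z$, we have $p^*=1/2$ and $S(z)=0.4-2z$. With one observation, the principal must raise the bonus from the efficient level $0.5$ to about $0.74$.

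Now let $N=2$ and $Q(z)=(z-1/2)^2$. Pinsker's inequality gives (1). At $z=0.05$, we have $B-Q<0.293<0.3=S$, which gives (2). This penalty corresponds to
$$
w=\text{constant}+\tfrac12\max\{y_1,y_2\}.
$$
Paying a bonus of $0.5$ unless both units fail removes the entire agency cost.

The argument extends to Gaussian output. Take multiplier preferences with $\mathcal A\subseteq\mathbb R$ and $q^a=\mathcal N(a,\sigma^2)$, and replace minima by infima over models with finite relative entropy. Then $p^*=\mathcal N(m^*,\sigma^2)$, where $m^*=a^*-\lambda_{AP}\sigma^2$. Moreover,
$$
B(p)\ge Q(p):=\frac{(m(p)-m^*)^2}{2\sigma^2},
$$
with equality at every $\mathcal N(z,\sigma^2)$. Along this family, each $S_a$ is affine and nonconstant in $z$, so it is positive somewhere. The identities proving Lemma 1 then show that $w^{FB}-(y_1-m^*)(y_2-m^*)/(2\lambda_A\sigma^2)$ attains the first best for every cost function.

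### 3.3 Discussion of key assumptions

The parties doubt the output distribution but accept that outputs are independent draws from it. This matters. If they instead penalized every joint law on $\mathcal Y^N$ by relative entropy, they would again behave as if they had constant absolute risk aversion, and our exact results would not apply.

Some doubt about independence is harmless. Suppose each party also considers arbitrary joint laws $P$, at an additional cost of $M$ times the total variation distance from $P$ to $p^{\otimes N}$. This can only lower values, and it leaves unchanged the value of any payoff whose range is at most $M$. Each of our finite-output first-best contracts therefore remains optimal for a large enough finite $M$.

We also assume that the action is chosen once. The agent cannot respond to early outputs, as he can in Holmström and Milgrom (1987). Nor can he destroy output, and our contracts need not be monotone.

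## 4. The Number of Observations

Theorem 1 might suggest that the principal needs enough data to estimate the model. Under multiplier preferences, she needs much less.

**Theorem 2.** *Assume multiplier preferences.*

*(i) Suppose $\varepsilon^*\ge\varepsilon>0$. Let $L_y:=-\log p^*(y)$ and*
$$
\theta:=\max_y\frac{[\log(2L_y/\varepsilon)]_+}{L_y}\le\frac1\varepsilon.
$$
*The first best is attained whenever $N\ge2+\lceil2\pi\sqrt{1+\theta}\,\rceil$.*

*(ii) Fix $\lambda_A,\lambda_P>0$, and let $r:=\max\{1,\lambda_A/\lambda_P\}$. For any $0<2\varepsilon\le\eta\le1/2$, there is a two-action problem with $\mathcal Y=\{0,1\}$, $p^*(1)=\eta$, and margin $\varepsilon$ in which attaining the first best requires*
$$
N^2\ge\frac1\eta\Big[\frac1{4r}\log\frac{\eta}{2e\varepsilon}-1\Big].
$$

The bounds match in two regimes as $\varepsilon\downarrow0$. Taking $\eta=2e^{1+8r}\varepsilon$ shows that the worst-case sample size has order $\varepsilon^{-1/2}$. Holding the reference models fixed, part (i) gives order $\sqrt{\log(1/\varepsilon)}$, and part (ii) shows that this too can be necessary. In numbers, $11$ observations always suffice at margin $1$, and $23$ suffice at margin $0.1$.

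The number of outputs is irrelevant because $S_a$ is affine under multiplier preferences. Each deviation is then best deterred at a model concentrated on one output. The contract can use a separate one-dimensional test for each output and weight the tests by those outputs' probabilities. An average of penalties lying between $0$ and $B$ also lies between them, however many tests there are.

### 4.1 A principal who trusts the model

The lower bound in Theorem 2 comes from the principal's concern. She fears models under which the test would pay large bonuses, which gives the lower bound on $Q$ in (1). Without that constraint, the size of the margin no longer matters.

**Theorem 3.** *Suppose $\lambda_P=0$ and $\varepsilon^*>0$.*

*(i) For any ambiguity indices and finite $\mathcal A$, the first best is attained with $2|\mathcal A|$ observations. Four suffice if $|\mathcal A|\le|\mathcal Y|$.*

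*(ii) For multiplier preferences and any $\mathcal A$, three observations suffice if $|\mathcal Y|\ge3$, and four suffice if $|\mathcal Y|=2$. For every $\mathcal Y$ and $q^*$, there is a problem with positive margin in which fewer observations do not suffice.*

These contracts may use large transfers when the margin is small. Those transfers are free because both parties evaluate the contract at $q^*$ when the agent obeys.

## 5. Polarization and Risk Aversion

### 5.1 Effort polarization

Take multiplier preferences, $\mathcal Y=\{0,1\}$, $\mathcal A=[\underline a,\bar a]\subset(0,1)$, and $q^a(1)=a$. Let $c$ be twice continuously differentiable with $c'>0$. For $N=1$, Mudekereza (2026, Observation 1) shows that an implementable interior action must satisfy
$$
\lambda_A(1-a)c'(a)<1\qquad\text{and}\qquad c''(a)\ge\lambda_Ac'(a)^2.
$$
When the second inequality fails throughout the interior, only endpoints can be implemented. Theorem 1 does not resolve this problem, since nearby deviations rule out a positive margin. Nevertheless, repeated observations remove the curvature restriction.

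**Proposition 1.** *In this model, suppose $\lambda_A(1-a)c'(a)<1$ for all $a\in[\underline a,a^*]$. For every $\lambda_P\ge0$, the first best for $a^*$ is attained with finitely many observations.*

The contract makes the obedient agent indifferent among several worst-case models. A low-success model deters every reduction in effort, and a high-success model deters every increase. In Mudekereza's example, $\lambda_A=2$, $\mathcal A=[0.2,0.8]$, and $c(a)=0.4a+0.05a^2$. No interior action is implementable with one observation. By Proposition 1, each is implementable at first-best cost with finitely many.

### 5.2 Risk aversion and limited liability

Now let the observations be pure monitoring signals that do not enter the principal's revenue. She minimizes the robust wage bill $\max_p\{W(p)-\Gamma^*(p)/\lambda_P\}$, or $W(q^*)$ if $\lambda_P=0$. Wages must be nonnegative. The agent's payoff is as before, with $u(w)$ in place of $w$. The function $u$ is continuous, strictly increasing, and strictly concave, with $u(0)=0$.

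Throughout this subsection, we assume the following:

- $\mathcal A$ is finite, $\Delta c_a\ne0$ for $a\ne a^*$, and $\mathcal A^-:=\{a:\Delta c_a>0\}$ is nonempty.
- $\Gamma^*$ has a unique zero $q^*$, which has full support.
- $\bar v:=U_0+c(a^*)$ lies in $(0,\sup u)$.

The first-best cost is $u^{-1}(\bar v)$. Let $g_N$ be the infimum of the excess cost over contracts that implement $a^*$, with $g_N=\infty$ if there are none. Define
$$
T_a(p):=\min\{\Gamma^*(p),\lambda_A\bar v\}-\Gamma^a(p)-\lambda_A\Delta c_a.
$$
This is $S_a$ with the agent's punishment capped by limited liability.

**Theorem 4.** *Under these assumptions:*

*(i) If $\max_pT_a(p)<0$ for some $a\in\mathcal A^-$, then $\inf_Ng_N>0$.*

*(ii) If $\max_pT_a(p)>0$ for every $a\in\mathcal A^-$, then*
$$
0<\underline\gamma\le\liminf_{N\to\infty}\frac{-\log g_N}{N}\le\limsup_{N\to\infty}\frac{-\log g_N}{N}\le\bar\gamma,
$$
*where*
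$$
\underline\gamma:=\min_{a\in\mathcal A^-}\ \sup_{p:\,T_a(p)>0}D_{\rm KL}(p\|q^*),\qquad
\bar\gamma:=\min_{a\in\mathcal A^-}\ \max_{p:\,T_a(p)\ge0}D_{\rm KL}(p\|q^*).
$$
*Under multiplier preferences, $\underline\gamma=\bar\gamma$.*

For an agent who trusts the model, the exponent in Frick, Iijima, and Ishii (2023) is $\min_{a\in\mathcal A^-}D_{\rm KL}(q^a\|q^*)$. Suppose $\Delta c_a<\bar v$ and $\lambda_A\Delta c_a<D_{\rm KL}(q^a\|q^*)$ for all $a\in\mathcal A^-$. Then the multiplier exponent is *strictly larger*, because $T_a$ is positive near $q^a$, including at models farther from $q^*$.

Moderate concern thus speeds up convergence. A shirker fears data that are worse than his reference model predicts, so the principal can reserve punishment for samples that are even rarer under obedience. Large concern has the opposite effect: it eventually places the problem in case (i), where no amount of data removes the agency cost.

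## 6. Conclusion

When one misspecified model governs several observations, the main limit on incentives is a capacity. Above it, data do not help. For risk-neutral parties with the standard divergences, any uniform margin below it allows a finite sample to deliver both incentives and efficient sharing. Under multiplier preferences, the required sample is bounded independently of the numbers of outputs and actions.

These results rely on the agent acting once. What remains of them when he can learn the model and adjust his effort over time is an open question.

## Appendix A: Proofs

### A.1 Standard facts

We use the following classical results. Here $\hat p_n$ is the empirical distribution of $n$ draws.

1. *Bernstein approximation.* If $f$ is continuous on $\Delta(\mathcal Y)$, the polynomials $p\mapsto\mathbb E_{p^{\otimes n}}f(\hat p_n)$ converge uniformly to $f$.
2. *Markov's polynomial inequality.* If $H$ has degree at most $n$, then $\max_{[0,1]}|H'|\le2n^2\max_{[0,1]}|H|$.
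3. *Entropy inequalities.* Merging outputs weakly lowers relative entropy. Also, $D_{\rm KL}(p\|q)\ge\mathbb E_pf-\log\mathbb E_qe^f$ for every $f$.
4. *Method of types.* For $E\subseteq\Delta(\mathcal Y)$, we have $\Pr_q(\hat p_n\in E)\le(n+1)^{|\mathcal Y|}\exp\{-n\inf_{p\in E}D_{\rm KL}(p\|q)\}$.

### A.2 Proofs for Section 3

**Proof of Lemma 1.** Every $W$ is a polynomial of degree at most $N$. Conversely, a monomial $p(z_1)\cdots p(z_j)$ with $j\le N$ is the expectation of the indicator of $\{y_1=z_1,\dots,y_j=z_j\}$. Since $W^{FB}$ is affine, the first claim follows.

By definition, $W^{FB}=U_0+c(a^*)+(B-\Gamma^*)/\lambda_A$. Substitution gives
$$
V_A^a(w)=U_0+\frac1{\lambda_A}\min_p\{B(p)-Q(p)-S_a(p)\}.\tag{4}
$$
If $\lambda_P>0$, then $m-W^{FB}+\Gamma^*/\lambda_P$ differs from $B/\lambda_P$ by a constant, because $1-s=\lambda_{AP}/\lambda_P$. Since $\min B=0$, that constant is $\Lambda^{FB}$. Hence,
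$$
V_P^{a^*}(w)=\Lambda^{FB}+\min_p\Big\{\frac{Q(p)}{\lambda_A}+\frac{B(p)}{\lambda_P}\Big\}.\tag{5}
$$
If $\lambda_P=0$, the last term is instead $Q(p^*)/\lambda_A$.

Since $S_{a^*}=0$, participation is equivalent to $Q\le B$. This implies $Q(p^*)\le0$, so (5) is at most $\Lambda^{FB}$. Participation and equality hold together exactly when (1) holds. In that case $V_A^{a^*}(w)=U_0$, and (4) makes incentive compatibility equivalent to (2). ∎

**Proof of Theorem 1.** (i) Some deviation has $\max_pS_a(p)<0$. By (4), the agent strictly prefers it to $a^*$ under every contract.

(ii) Fix $\delta\in(0,\varepsilon^*]$. By Bernstein approximation, some polynomial satisfies $B-\delta\le Q\le B$. By (4), the agent receives at least $U_0$ from $a^*$. Evaluating (4) at a maximizer of $S_a$ shows that he receives at most $U_0$ from any deviation. Since $Q\ge-\delta$, (5) gives $\Lambda_N\ge\Lambda^{FB}-\delta/\lambda_A$ for all $N\ge\deg Q$.

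(iii) We first check the claim about strong convexity. If $\Gamma^*(p)-\kappa\|p\|^2$ is convex, so is $B(p)-\kappa\|p-p^*\|^2$. This function vanishes at $p^*$ and has nonnegative directional derivatives there. It is therefore nonnegative.

The function $G$ is nonnegative, and it is continuous because it vanishes near $p^*$. Let $\delta:=\min\{\kappa,\varepsilon/4\}$. For large $N$, the polynomial $R(p):=\mathbb E_pG(\hat p)\ge0$ is uniformly within $\delta$ of $G$. By independence, the penalty of (3) is $Q(p)=\|p-p^*\|^2R(p)$. Since $\|p-p^*\|^2\le2$,
$$
\big|Q(p)-(B(p)-\varepsilon/2)_+\big|\le\delta\|p-p^*\|^2\le\min\{B(p),\varepsilon/2\}.
$$
It follows that $\max\{0,B-\varepsilon\}\le Q\le B$. This gives (1), and it gives (2) at a maximizer of each $S_a$. ∎

**Proof of Corollary 1 and the capacity formulas.** In the three cases, $\Gamma^*-\Gamma^a$ equals
$$
\sum_yp(y)\log\frac{q^a(y)}{q^*(y)},\qquad
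\sum_yp(y)^{1-\varrho}\,\frac{q^a(y)^\varrho-q^*(y)^\varrho}{\varrho(1-\varrho)},\qquad
\frac12\sum_yp(y)^2\Big[\frac1{q^*(y)}-\frac1{q^a(y)}\Big].
$$
When $q^a\ne q^*$, the coefficients in each sum take both signs. The first and third sums are maximized at a vertex. Hölder's inequality, applied to the positive coefficients, gives the maximum of the second. Neither of the first two has a full-support maximizer, because moving mass from a negative coefficient to a positive one raises the sum.

Consider the first two cases, and suppose $w$ implements $a^*$. Let $p_a$ minimize $W+\Gamma^a/\lambda_A$. The polynomial $W$ is Lipschitz, whereas $\Gamma^a$ has derivative $-\infty$ in any direction that adds mass to a zero coordinate from a positive one. Thus, $p_a$ has full support. Evaluating the obedient agent's criterion at $p_a$ gives
$$
V_A^a(w)\le V_A^{a^*}(w)\le V_A^a(w)+S_a(p_a)/\lambda_A.
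$$
Hence $\max S_a>S_a(p_a)\ge0$. Since $\mathcal A$ is finite, $\varepsilon^*>0$. Conversely, $\varepsilon^*>0$ yields the first best by Theorem 1(iii).

For the Gini index, implementability requires $\varepsilon^*\ge0$ by Theorem 1(i). In that case the quadratic polynomial $Q=B$ satisfies (1) and (2). ∎

**Proof of Corollary 2.** The penalty $Q(p)=\kappa\|p-p^*\|^2$ satisfies $0\le Q\le B$, which gives (1). Let $d:=\max\mathcal Y-\min\mathcal Y$. Since $\lambda_{AP}\le\lambda_A$,
$$
\kappa\|q^*-p^*\|^2\le B(q^*)\le\lambda_Ad,\qquad B(q^a)-S_a(q^a)\le\lambda_A(d+\Delta c_a).
$$
As $\lambda_A\downarrow0$, the first bound gives $Q(q^a)\to\kappa\|q^a-q^*\|^2>0$, uniformly in $\lambda_P$. The second then gives (2) at $p=q^a$ for all small $\lambda_A$. ∎

### A.3 Proofs for Section 4

For $\eta\in(0,1)$, let
$$
k(z):=z\log\frac z\eta+(1-z)\log\frac{1-z}{1-\eta},\qquad L:=k(0)=-\log(1-\eta).
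$$
Taylor's formula at $\eta$ gives $k(z)=(z-\eta)^2[I(z)+J(z)]$, where
$$
I(z):=\int_0^1\frac{(1-x)\,dx}{\eta+x(z-\eta)},\qquad J(z):=\int_0^1\frac{(1-x)\,dx}{1-\eta-x(z-\eta)}.\tag{6}
$$
On $[0,1]$, $I$ decreases from $I(0)=1/\eta$, and $J$ increases to $J(1)=1/(1-\eta)$.

**Lemma 2.** *Let $0<\delta\le L/2$, and let $n\ge2\pi\sqrt{1+\log(L/\delta)/L}$ be an integer. There is a polynomial $f$ of degree $n+1$ with $0\le f\le k$ on $[0,1]$ and $f(0)=L-\delta$.*

**Proof.** *Step 1: two lower bounds on $k$.* Let $t:=\log[(e^L-1)/\delta]>0$. Fact 3 gives
$$
k(z)\ge-tz-\log(1-\eta+\eta e^{-t})=L-tz-\log(1+\delta)\ge L-\delta-tz.\tag{7}
$$
In (6), we have $I(z)\ge1/(2\max\{z,\eta\})$ and $J(z)\ge J(0)$. Since $I(0)+J(0)=L/\eta^2$, it follows that, for $z>0$,
$$
k(z)\ge\frac L2\Big(1-\frac z\eta\Big)^2\min\Big\{1,\frac\eta z\Big\}.\tag{8}
$$

*Step 2: the Fejér kernel.* Let $F$ be the polynomial of degree $n-1$ defined by
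$$
F(\sin^2x)=\Big(\frac{\sin nx}{n\sin x}\Big)^2,
$$
so that $F(0)=1$. When $\sin nx\ne0$, we have the classical identity
$$
\frac{n^2}{\sin^2nx}=\sum_{j=0}^{n-1}\frac1{\sin^2(x+j\pi/n)}.
$$
Two of the angles in this sum lie within $\pi/n$ of a multiple of $\pi$, and at least one of them has $j\ne0$. The sum is therefore at least $1/\sin^2x+M$, where $M:=n^2/\pi^2$. By continuity,
$$
0\le F(z)\le\frac1{1+Mz}\quad\text{on }[0,1].\tag{9}
$$

*Step 3: the construction.* By hypothesis, $M\ge4[1+\log(L/\delta)/L]$. Since $e^L-1\le Le^L$, we have $t\le L+\log(L/\delta)$. Thus $M\ge4t/L\ge2t/(L-\delta)$. Since $1/\eta\le1+1/L$ and $\log(L/\delta)>1/2$, we also have $M\ge2/\eta$. Set
$$
f(z):=(L-\delta)(1-z/\eta)^2F(z)\ge0.
$$
If $z\le1/M$, then $z\le\eta/2$, and (9) gives $F(z)\le1-Mz/2$. Hence $f(z)\le L-\delta-tz\le k(z)$ by (7). If $z\ge1/M$, then (9) gives $F(z)\le\frac12\min\{1,\eta/z\}$. Hence $f(z)\le k(z)$ by (8). ∎

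**Proof of Theorem 2.** Under multiplier preferences, $p^*(y)\propto q^*(y)e^{-\lambda_{AP}y}$ and $B(p)=D_{\rm KL}(p\|p^*)$. Each $S_a$ is affine.

(i) The bound $\theta\le1/\varepsilon$ follows from $\log x\le x/e$. Let $n:=\lceil2\pi\sqrt{1+\theta}\,\rceil$. For each output, let $k_y$ be the function $k$ with $\eta=1-p^*(y)$, so that $k_y(0)=L_y$. If $L_y\ge\varepsilon$, take $f_y$ from Lemma 2 with $\delta=\varepsilon/2$. Otherwise, take $f_y=0$. Define
$$
Q(p):=\sum_yp(y)\,f_y(1-p(y)),
$$
which has degree at most $n+2$.

Merging all outputs other than $y$ shows that $k_y(1-p(y))\le B(p)$. Hence $0\le Q\le B$, which gives (1). At each vertex,
$$
B(\mathbf 1_y)-Q(\mathbf 1_y)=L_y-f_y(0)\le\varepsilon.
$$
Each $S_a$ attains its maximum at a vertex, and that maximum is at least $\varepsilon$. This gives (2).

(ii) Identify $p$ with $z=p(1)$. Choose $q^*$ so that $p^*(1)=\eta$, which makes $B=k$. Let the deviation's log odds of success be one less than those of $q^*$, and choose its cost so that the margin is $\varepsilon$. Then $S_a(z)=\varepsilon-z$.

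Suppose $Q$ has degree at most $N$ and satisfies (1) and (2). Since $|Q|\le rk$, we can write $Q(z)=(z-\eta)^2H(z)$ for a polynomial $H$. By (6) and $\eta\le1/2$, we have $|H|\le2r/\eta$ on $[0,1]$. Markov's polynomial inequality gives $|H'|\le4rN^2/\eta$. Therefore,
$$
|Q'(z)|\le4r(1+\eta N^2)\quad\text{for }z\in[0,\eta].\tag{10}
$$

By (2), some $z_0$ satisfies $0\le k(z_0)-Q(z_0)\le\varepsilon-z_0$. Thus $z_0\le\varepsilon$ and $(k-Q)(z_0)\le\varepsilon$, while $(k-Q)(2\varepsilon)\ge0$. The mean value theorem gives $\xi\in(z_0,2\varepsilon)$ with $k'(\xi)-Q'(\xi)\ge-1$. Since $\xi<2\varepsilon\le\eta$, we have $k'(\xi)\le\log(2\varepsilon/\eta)$. Hence
$$
-Q'(\xi)\ge\log\frac{\eta}{2e\varepsilon}.
$$
Combining this with (10) proves the claim. ∎

**Proof of Theorem 3.** Here $p^*=q^*$ and $B=\Gamma^*$.

*Step 1: a common construction.* Suppose we have $\varepsilon>0$ and a finite set $Z$ of models, not containing $q^*$, such that every deviation satisfies $S_a(z)\ge\varepsilon$ for some $z\in Z$. Suppose also that $D$ is a polynomial with these properties:

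- $D\ge0$ on the simplex, and its zeros there are exactly $Z\cup\{q^*\}$.
- $D(p)\ge\kappa\|p-q^*\|^2$ near $q^*$, for some $\kappa>0$.

Choose a polynomial $R$ with $R(z)=(B(z)-\varepsilon)/\|z-q^*\|^2$ on $Z$, and set
$$
Q(p):=\|p-q^*\|^2R(p)-MD(p),\qquad M>0.
$$
Near each point of $Z$, the first term is below $B$ by continuity. On a fixed neighborhood of $q^*$, we have $Q\le0\le B$ for large $M$. Outside these neighborhoods, $D$ is bounded away from zero, so again $Q\le B$ for large $M$. Moreover, $Q(q^*)=0$ and $B-Q=\varepsilon$ on $Z$. Thus (1) and (2) hold, and
$$
\deg Q\le\max\{2+\deg R,\ \deg D\}.
$$

*Step 2: part (i).* Let $K:=|\mathcal A|-1$ and $\varepsilon:=\varepsilon^*/2$. Each set $\{S_a>\varepsilon\}$ is nonempty and relatively open. We may therefore choose distinct points $z_1,\dots,z_K$, one in each set and all different from $q^*$. Interpolation at $K$ points is possible with $\deg R\le K-1$. Taking
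$$
D(p)=\|p-q^*\|^2\prod_{j=1}^K\|p-z_j\|^2
$$
gives $\deg Q\le2K+2=2|\mathcal A|$.

If $|\mathcal A|\le|\mathcal Y|$, we may choose $q^*,z_1,\dots,z_K$ affinely independent, so $R$ can be affine. Take affine coordinates $x_1,\dots,x_{|\mathcal Y|-1}$ in which $q^*$ is the origin and $z_j$ is the $j$th unit vector. Then
$$
D=\sum_{j\le K}x_j^2(1-x_j)^2+\sum_{i<j\le K}x_i^2x_j^2+\sum_{j>K}x_j^2
$$
has the required properties and degree four.

*Step 3: sufficiency in part (ii).* Since each $S_a$ is affine, we may take $\varepsilon=\varepsilon^*$, let $Z$ be the set of vertices, and choose $R$ affine. If $|\mathcal Y|=2$, use the quartic $D(p)=\|p-q^*\|^2\prod_yp(y)$.

If $|\mathcal Y|\ge3$, let $\ell_y$ be the line through $q^*$ and $\mathbf 1_y$, and use the cubic
$$
D(p)=\sum_yp(y)\operatorname{dist}(p,\ell_y)^2.
$$
Because $q^*$ has full support, any two of these lines meet only at $q^*$. The polynomial $D$ vanishes at $q^*$ and at the vertices. Any other zero would have two positive coordinates and so lie on two of the lines, which is impossible. Finally, $\sum_y\operatorname{dist}(p,\ell_y)^2$ is a positive definite quadratic form in $p-q^*$. This gives the required growth near $q^*$.

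*Step 4: sharpness in part (ii).* For each output $y$, introduce a deviation with reference model $(q^*+\mathbf 1_y)/2$. Choose its cost so that
$$
S_y(p)=\varepsilon-b_y(1-p(y)),\qquad b_y:=\log(1+1/q^*(y))>0.
$$
Let $d=2$ if $|\mathcal Y|\ge3$, and $d=3$ if $|\mathcal Y|=2$. Suppose that, along a sequence $\varepsilon\downarrow0$, polynomials $Q_\varepsilon$ of degree at most $d$ satisfy (1) and (2). Then there are models $p_{y,\varepsilon}\to\mathbf 1_y$ at which $0\le B-Q_\varepsilon\le\varepsilon$.

Suppose the supremum norms $\|Q_\varepsilon\|_\infty$ on the simplex are unbounded. Along a subsequence, $-Q_\varepsilon/\|Q_\varepsilon\|_\infty$ converges to a nonzero polynomial $D\ge0$ of degree at most $d$ that vanishes at $q^*$ and at every vertex. If $d=2$, then $D$ is a positive semidefinite quadratic form in $p-q^*$. It vanishes on the spanning vectors $\mathbf 1_y-q^*$, so $D=0$. If $d=3$, then $D$ is a univariate cubic with a double interior zero and two endpoint zeros, so again $D=0$. Both cases are contradictions.

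The norms are therefore bounded, and a subsequence converges to a polynomial $Q\le B$ with $Q(\mathbf 1_y)=B(\mathbf 1_y)$. This is impossible, because $B$ has derivative $-\infty$ at $\mathbf 1_y$ in the direction of $q^*$. Thus $d$ observations do not suffice when $\varepsilon$ is small. ∎

### A.4 Proofs for Section 5

**Proof of Proposition 1.** Identify models with success probabilities. By compactness, there is a small $z_0\in(0,\underline a)$ such that $\lambda_Ac'(t)\le(t-z_0)/[t(1-t)]$ on $[\underline a,a^*]$. Since $\partial_tD_{\rm KL}(z\|t)=(t-z)/[t(1-t)]$,
$$
S_a(z_0)=\int_a^{a^*}\Big[\frac{t-z_0}{t(1-t)}-\lambda_Ac'(t)\Big]dt\ge0\quad\text{for }a\le a^*,
$$
$$
S_a(\bar a)=\int_{a^*}^a\Big[\frac{\bar a-t}{t(1-t)}+\lambda_Ac'(t)\Big]dt\ge0\quad\text{for }a\ge a^*.
$$
By Lemma 1, it suffices to find a polynomial $0\le Q\le B$ that equals $B$ on the set $Z:=\{z_0,\bar a,p^*\}$.

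Let $D(z):=\prod_{\zeta\in Z}(z-\zeta)^2$, and let $P$ be a polynomial matching $B$ and $B'$ on $Z$. Since $B$ is smooth on $(0,1)$, the ratio $(B-P)/D$ extends continuously to $[0,1]$. Pinsker's inequality gives $B(z)\ge2(z-p^*)^2$, so $B\ge\delta D$ for some $\delta>0$. Choose a polynomial $R$ with
$$
\frac{B-P}{D}-\delta\le R\le\frac{B-P}{D}.
$$
Then $Q:=P+DR$ satisfies $0\le B-\delta D\le Q\le B$, as required. ∎

**Proof of Theorem 4.** Write $\lambda:=\lambda_A$ and $h:=u^{-1}$. Let $\beta>0$ be a subgradient of $h$ at $\bar v$, and define $\psi(x):=h(x)-h(\bar v)-\beta(x-\bar v)$. This function is convex, vanishes at $\bar v$, and is positive elsewhere.

*Step 1: necessary conditions.* Let $w$ implement $a^*$ at excess cost $g$. Put $v:=u(w)\ge0$ and $\nu:=\mathbb E_{q^*}v-\bar v$. Participation gives
$$
\bar v\le U:=\min_p\{\mathbb E_pv+\Gamma^*(p)/\lambda\}\le\bar v+\nu,
$$
so $\nu\ge0$. Evaluating the wage bill at $q^*$ gives
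$$
g\ge\beta\nu+\mathbb E_{q^*}\psi(v).\tag{11}
$$
For $a\in\mathcal A^-$, incentive compatibility gives a model $p_a$ with
$$
\mathbb E_{p_a}v+\Gamma^a(p_a)/\lambda+\Delta c_a\le U.
$$
We also have $\mathbb E_{p_a}v\ge\max\{0,\ U-\Gamma^*(p_a)/\lambda\}$. Therefore,
$$
T_a(p_a)\ge-\lambda\nu,\qquad \mathbb E_{p_a}v\le\bar v+\nu-\Delta c_a.\tag{12}
$$
If $\max T_a<0$, then (11) and (12) give $g\ge-\beta\max T_a/\lambda>0$. This proves (i).

*Step 2: a lower bound on $g_N$.* Assume the hypothesis of (ii). Fix $\tau>0$ and an action $a$ attaining the minimum that defines $\bar\gamma$. By compactness, there is $\nu_0\in(0,\Delta c_a/4]$ such that $T_a(p)\ge-\lambda\nu_0$ implies $D_{\rm KL}(p\|q^*)\le\bar\gamma+\tau$.

If $\nu>\nu_0$, then $g\ge\beta\nu_0$. Otherwise, (12) gives $D_{\rm KL}(p_a\|q^*)\le\bar\gamma+\tau$ and $\mathbb E_{p_a}v\le\bar v-3\Delta c_a/4$. Since $v\ge0$, the event $E:=\{v\le\bar v-\Delta c_a/2\}$ then has probability at least $\alpha:=\Delta c_a/(4\bar v)$ under $p_a$.

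The variance of $\log[p(y)/q^*(y)]$ under $p$ is bounded uniformly in $p$. By Chebyshev's inequality, for large $N$ the sample log-likelihood ratio of $p_a$ to $q^*$ is at most $N(\bar\gamma+2\tau)$ with $p_a$-probability at least $1-\alpha/2$. Changing measure gives
$$
\Pr\nolimits_{q^*}(E)\ge\frac\alpha2e^{-N(\bar\gamma+2\tau)}.
$$
On $E$, we have $\psi(v)\ge\psi(\bar v-\Delta c_a/2)>0$. None of these constants depends on the contract. Thus (11) gives $\limsup_N(-\log g_N)/N\le\bar\gamma+2\tau$.

*Step 3: an upper bound on $g_N$.* We have $\underline\gamma>0$ because $T_a(q^*)<0$ for every $a\in\mathcal A^-$. Fix $\tau\in(0,\underline\gamma/3)$. For each $a\in\mathcal A^-$, choose a model $z_a$ with $T_a(z_a)>0$ and $D_{\rm KL}(z_a\|q^*)>\underline\gamma-\tau$. Choose a fine $F_a$ with
$$
\Delta c_a+\Gamma^a(z_a)/\lambda<F_a<\min\{\Gamma^*(z_a)/\lambda,\ \bar v\}.
$$
Let $E_a$ and $E_a'$ be the closed balls in the simplex around $z_a$ with radii $\delta$ and $2\delta$. Take $\delta$ small enough that $\Gamma^*/\lambda>F_a$ and $D_{\rm KL}(\cdot\|q^*)\ge\underline\gamma-2\tau$ on $E_a'$. Define
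$$
\varphi:=\max_{a\in\mathcal A^-}F_a\mathbf 1\{\hat p_N\in E_a\},\qquad
\nu_N:=\max_p\{\mathbb E_p\varphi-\Gamma^*(p)/\lambda\}\ge0.
$$

To bound $\nu_N$, let $O:=\{p:p(y)<e^\tau q^*(y)\ \forall y\}$, an open neighborhood of $q^*$. For $p\in O$, a change of measure and Fact 4 give
$$
\mathbb E_p\varphi\le e^{N\tau}\,\mathbb E_{q^*}\varphi\le\bar v(N+1)^{|\mathcal Y|}e^{-N(\underline\gamma-3\tau)}.\tag{13}
$$
For every $p$, the bound $\mathbb E_p\|\hat p_N-p\|^2\le1/N$ gives
$$
\mathbb E_p\varphi\le\max\{F_a:p\in E_a'\}+\frac{|\mathcal A|\,\bar v}{N\delta^2},
$$
where an empty maximum is zero. Outside $O$, the function $\Gamma^*/\lambda$ exceeds the first term by an amount bounded away from zero. For large $N$, the maximum defining $\nu_N$ is therefore attained in $O$, and $\nu_N$ obeys the final bound in (13).

For large $N$, offer $w=h(\bar v+\nu_N-\varphi)$. Wages are nonnegative because $\varphi<\bar v$. Participation binds by the definition of $\nu_N$. Evaluating a deviation $a\in\mathcal A^-$ at $z_a$ bounds its value by
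$$
\bar v-F_a+\Gamma^a(z_a)/\lambda-c(a)+o(1),
$$
which is below $U_0$ for large $N$. A costlier deviation yields at most $\bar v+\nu_N-c(a)$, which is also eventually below $U_0$. The contract thus implements $a^*$. Its cost is at most $h(\bar v+\nu_N)=h(\bar v)+O(\nu_N)$. Hence $\liminf_N(-\log g_N)/N\ge\underline\gamma-3\tau$. Letting $\tau\downarrow0$ here and in Step 2 proves the stated bounds.

*Step 4: multiplier preferences.* In this case $T_a$ is concave, since it is the minimum of the affine function $S_a$ and the concave function $\lambda\bar v-\Gamma^a-\lambda\Delta c_a$. It takes a positive value, so $\{T_a\ge0\}$ is the closure of $\{T_a>0\}$. Continuity of $D_{\rm KL}(\cdot\|q^*)$ gives $\underline\gamma=\bar\gamma$. ∎
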